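# Over-Relaxation Methods for Symmetric Interval Constraints with a Random Center, and Spencer's Theorem in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projection of a random point onto the set $-\delta\le Ax\le\delta$, where $A$ is an arbitrary $m\times n$ matrix with $\nu$ nonzero elements. For a standard Gaussian point and rows of length at most one, we apply the SOR version of Hildreth's algorithm with slack variables and randomly chosen rows. With high probability it reduces the largest violation to $\varepsilon$ in $O(\varepsilon^{-2}\log^2(2m/\varepsilon))$ sweeps, whatever the conditioning of $A$. If either symmetry or randomness is dropped, the work of order $n$ sweeps may be needed. For a random sign vector and $\delta>0$, a single sweep of randomized reflections gives an exactly feasible point, which keeps most of the signs when the intervals are wide enough. Consequently, a partial coloring under the Lovett–Meka condition can be found in expected time $O(\nu+n)$, with a constant-factor loss, when all thresholds are at least one. Arbitrary thresholds take nearly linear time, up to a fixed additive error. Spencer's bound is attained in expected time $O(\nu+n)$ for all $m$ and $n$. Time is counted in operations on real numbers.

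## 1 Introduction

This paper is concerned with the quadratic programming problem

$$\mathrm P:\qquad \min\ \tfrac12\|x-x^0\|^2\qquad \text{s.t.}\quad \gamma\le Ax\le\delta,\quad x\in B,$$

where $A=(a_{ij})$ is an $m\times n$ matrix with nonzero rows $a_i$, $\gamma\le0\le\delta$, and $B=[-b,b]^n$ with $0<b\le\infty$. We call $x^0$ the *center*. The interval constraints are *symmetric* if $\delta$ is finite and $\gamma=-\delta$. We write $\nu$ for the number of nonzero elements of $A$, and measure infeasibility by

$$r(x)=\max_i\,\max\{\langle a_i,x\rangle-\delta_i,\ \gamma_i-\langle a_i,x\rangle,\ 0\}.$$

Hildreth's algorithm [11] treats such problems one row at a time. Herman and Lent [9] adapted it to pairs of inequalities. Shimazu, Fukushima and Ibaraki [20] added successive over-relaxation (SOR) and proved eventual linear convergence, with a constant that depends on the matrix.

The experiments of [20] on random matrices use symmetric intervals and stop when $r(x)$ is small. The reported iteration counts show little growth when $m$ and $n$ increase together. This suggests two questions. Can the number of passes through the matrix, or *sweeps*, be bounded without reference to its conditioning? Do pairs of inequalities offer more than the factor of two saved by sharing a dual variable?

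We answer both questions for symmetric intervals and a random center. No randomness is assumed in $A$.

1. For a Gaussian center and rows of length at most one, the algorithm of [20], with slack variables and random choice of rows, attains $r(x)\le\varepsilon$ with high probability in $O(\varepsilon^{-2}\log^2(2m/\varepsilon))$ sweeps (Theorem 4.1). For one-sided constraints, or a fixed center, it can need the work of order $n$ sweeps under every rule for choosing rows (Theorem 4.2).
2. If the center is a random sign vector and $\delta>0$, one sweep of reflections finds an exactly feasible point by replacing some components of $x^0$ with zero. With $\lambda_i=\delta_i/\|a_i\|$, the expected number of zeros is at most $14\,(n\sum_i\lambda_i^{-2}e^{-\lambda_i^2/8})^{1/2}$ (Theorem 4.3).

The second result is a linear-time form of the partial coloring method of discrepancy theory. Beck [5] and Spencer [21] used the pigeonhole principle to find two distant sign vectors with the same rounded row sums. Our sweep constructs such a pair. It yields, in expected time $O(\nu+n)$, a sign vector $\chi$ with

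$$|\langle a_i,\chi\rangle|\le120\sqrt{n\log(e+i/n)},\qquad i=1,\dots,m,$$

for every matrix with elements in $[-1,1]$ (Theorem 5.2). This contains Spencer's bound.

Polynomial-time algorithms for partial coloring are due to Bansal [4], Lovett and Meka [15] and Rothvoss [18], among others. The last of these projects a Gaussian vector onto a symmetric convex set. Jain, Sah and Sawhney [12] reached Spencer's bound in time $\nu+n$ multiplied by a polylogarithmic factor, and Jambulapati, Reis and Tian [13] recovered this in a more general framework. Recent algorithms for the Komlós problem [3, 8] run in matrix multiplication time or higher polynomial time. To our knowledge, no nearly linear bound was available for partial coloring with a general sparse matrix and general thresholds. Theorem 5.1 gives one.

The work closest to our reflection method is on fixed-point random walks [1, 2, 14]. In particular, Altschuler and Tikhomirov [2] confine the row sums by a Metropolis walk with a compactly supported stationary density. Their online algorithm covers Spencer's bound for $m=O(n)$, and we claim no novelty in that range. Our new ingredient is the stationary law, which is the conditional law of a random sign vector given its randomly rounded row sums. It produces the factor $e^{-\lambda_i^2/8}$ and thereby allows far more rows than columns.

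Section 2 recalls the algorithm of [20] and some standard inequalities. Section 3 states the two methods and Section 4 analyzes them. Section 5 gives the applications, and Section 6 lists what remains open.

## 2 Preliminaries

Logarithms are natural, and $\operatorname{mid}$ is the median of three numbers. The matrix is stored as lists of its nonzero elements. We charge unit time for an arithmetic operation, comparison, integer part, square root or logarithm of real numbers, and for drawing a uniform or Gaussian random number.

### 2.1 The SOR step

For $b=\infty$, the algorithm of [20] maintains $x=x^0-A^Tu$, starting from $u=0$. Given $\omega\in(0,2)$, an iteration on row $i$ computes

$$c=\operatorname{mid}\Big(u_i,\ \omega\frac{\delta_i-\langle a_i,x\rangle}{\|a_i\|^2},\ \omega\frac{\gamma_i-\langle a_i,x\rangle}{\|a_i\|^2}\Big)$$

and replaces $(x,u_i)$ by $(x+ca_i,\,u_i-c)$. Throughout we put $\mu=\min(\omega,2-\omega)$.

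Let $\Pi$ be the projection onto $B$, and let

$$f(z)=\max_{x\in B}\{\langle z,x\rangle-\tfrac12\|x\|^2\}.$$

Then $0\le f(z)\le\frac12\|z\|^2$. The function $f$ is convex and its gradient $\Pi$ is 1-Lipschitz, so

$$\tfrac12\|\Pi z'-\Pi z\|^2\le f(z')-f(z)-\langle\Pi z,z'-z\rangle\le\tfrac12\|z'-z\|^2.\tag{1}$$

### 2.2 Probabilistic tools

The following facts are standard; see [6] for (2) and (4). Let $g$ be a standard Gaussian vector in $R^n$. If $\phi:R^n\to R$ is odd and $L$-Lipschitz, then $\phi(g)$ has mean zero and

$$\Pr(|\phi(g)|\ge t)\le2e^{-t^2/(2L^2)}\qquad(t\ge0).\tag{2}$$

If $X:R^n\to R^n$ is Lipschitz, its Jacobian $\nabla X$ exists almost everywhere, and integration by parts gives

$$E\langle g,X(g)\rangle=E\operatorname{tr}\nabla X(g).\tag{3}$$

If $\sigma$ is uniform on $\{-1,1\}^n$, then Hoeffding's inequality states that

$$\Pr(|\langle a,\sigma\rangle|\ge t)\le2e^{-t^2/(2\|a\|^2)}\qquad(t\ge0).\tag{4}$$

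## 3 Over-relaxation methods for symmetric intervals

### 3.1 SOR with slack variables

Whenever the first algorithm is used, we assume $\|a_i\|\le1$ for all $i$.

**Algorithm 3.1.**

*Initialization:* Let $(z,u):=(x^0,0)$. Choose $\omega\in(0,2)$ and $\rho\ge0$.

*Iteration:* Choose $i\in\{1,\dots,m\}$ uniformly and independently, and let

$$\begin{aligned}
p&:=\langle a_i,\Pi z\rangle-\rho u_i,\\
c&:=\operatorname{mid}\Big(u_i,\ \omega\frac{\delta_i-p}{1+\rho},\ \omega\frac{\gamma_i-p}{1+\rho}\Big),\\
z&:=z+ca_i,\qquad u_i:=u_i-c.
\end{aligned}$$

We always have $z=x^0-A^Tu$. The primal iterate $x^{(k)}$ is the value of $\Pi z$ after $k$ iterations. An iteration involves only the components of $z$ in the support of $a_i$. Hence a sweep of $m$ iterations takes expected time $O(\nu)$.

For unit rows, $b=\infty$ and $\rho>0$, this is exactly the step of [20] for the problem

$$\min\ \tfrac12\|x-x^0\|^2+\tfrac1{2\rho}\|s\|^2\qquad\text{s.t.}\quad\gamma\le Ax-s\le\delta,$$

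with $s=\rho u$. Such slack variables were used for linear equations in [10]. The algorithm is also a relaxed form of stochastic dual coordinate ascent [19].

### 3.2 A sweep of reflections

The second algorithm works on the columns. Its basic move changes the sign of one component, which is the SOR step with $\omega=2$ for the function $\frac12\|x\|^2$. The move is subjected to a Metropolis test, as in over-relaxed Monte Carlo methods [7].

Define

$$w(t)=\begin{cases}1&\text{if }|t|\le\frac12,\\ 3s^2-2s^3\ \text{ with } s=2-2|t|&\text{if }\frac12\le|t|\le1,\\0&\text{if }|t|\ge1.\end{cases}$$

Let $\mathcal L$ be the set of integer multiples of $3/2$. The values of the cubic at $s$ and $1-s$ add up to one. Therefore $\sum_{\ell\in\mathcal L}w(t-\ell)=1$ for every $t$, and at most two terms are nonzero.

Suppose that $\gamma=-\delta$, $\delta>0$ and $b\ge1$. For $\sigma\in\{-1,1\}^n$ and $\ell\in\mathcal L^m$, put

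$$W(\sigma,\ell)=\prod_{i=1}^m w\big(\langle a_i,\sigma\rangle/\delta_i-\ell_i\big).$$

Then $W(\sigma,\cdot)$ is a product probability distribution on $\mathcal L^m$. Let $R_j\sigma$ be the vector obtained from $\sigma$ by reversing its $j$th sign.

**Algorithm 3.2.**

*Initialization:* Given $x^0\in\{-1,1\}^n$, let $\sigma:=x^0$ and draw $\ell$ from $W(x^0,\cdot)$.

*Iteration $j$ $(j=1,\dots,n)$:* Replace $\sigma$ by $R_j\sigma$ with probability

$$\min\{1,\ W(R_j\sigma,\ell)/W(\sigma,\ell)\}.$$

*Output:* $x:=(x^0-\sigma)/2$.

Only the rows with $a_{ij}\ne0$ contribute to the ratio in iteration $j$. If $A\sigma$ is kept up to date, the whole algorithm therefore takes time $O(\nu+n)$.

## 4 Convergence theorems

### 4.1 The number of SOR sweeps

Let $h_i(t)=\sup\{ts:\gamma_i\le s\le\delta_i\}$ and $h(u)=\sum_ih_i(u_i)$. We use the dual objective

$$F(u)=f(x^0-A^Tu)+\tfrac\rho2\|u\|^2+h(u).$$

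Both $h$ and $F$ are nonnegative. For the current $u$, put $x=\Pi(x^0-A^Tu)$ and $\alpha=1+\rho$, and define

$$q_i(t)=t(\langle a_i,x\rangle-\rho u_i)-h_i(u_i+t)+h_i(u_i)-\tfrac\alpha2t^2.$$

By (1), adding $t$ to $u_i$ decreases $F$ by at least $q_i(t)$. The first two lemmas do not require symmetry.

**Lemma 4.1** *An iteration of Algorithm 3.1 on row $i$ decreases $F$ by at least $\mu c^2/4$, and also by at least $\mu\max_tq_i(t)$.*

**Proof.** Let $\tilde q$ be $q_i$ with its last term replaced by $-\alpha t^2/(2\omega)$. Examining the cases in which $u_i+t$ is positive, negative or zero shows that $t=-c$ maximizes $\tilde q$. Since $\tilde q(0)=0$, strong concavity gives $\tilde q(-c)\ge\alpha c^2/(2\omega)$. Moreover,

$$q_i(-c)=\tilde q(-c)+(1-\omega)\frac{\alpha c^2}{2\omega}.$$

Hence $q_i(-c)\ge(2-\omega)\alpha c^2/(2\omega)\ge\mu c^2/4$.

If $\omega\ge1$, the same two relations give $q_i(-c)\ge(2-\omega)\tilde q(-c)$, and the second assertion follows from $\tilde q\ge q_i$. If $\omega<1$, convexity of $h_i$ gives

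$$q_i(-c)\ge\tilde q(-c)\ge\tilde q(\omega t)\ge\omega q_i(t)$$

for every $t$. □

For $\rho>0$, the function $F$ has a unique minimizer $\bar u$. It is characterized by

$$\bar x=\Pi(x^0-A^T\bar u),\qquad A\bar x-\rho\bar u\in\partial h(\bar u).\tag{5}$$

The next lemma adapts the usual estimate for randomized coordinate descent [17, 19] to all $\omega\in(0,2)$.

**Lemma 4.2** *For $\rho>0$ and fixed $x^0$,*

$$E\|x^{(k)}-\bar x\|^2\le\frac{\|A\Pi x^0\|^2}{\rho}\exp\Big(-\frac{\mu\rho k}{(1+\rho)m}\Big).$$

**Proof.** Put $v=\bar u-u$. Convexity of $f$ implies

$$F(u)-F(\bar u)\le\langle Ax-\rho u,v\rangle-h(\bar u)+h(u)-\tfrac\rho2\|v\|^2.\tag{6}$$

Let $\theta=\rho/\alpha$. Since $h_i$ is convex and $\alpha\theta^2=\rho\theta$, the sum $\sum_iq_i(\theta v_i)$ is at least $\theta$ times the right side of (6). By Lemma 4.1, each iteration therefore multiplies the expectation of $F(u)-F(\bar u)$ by at most $1-\mu\theta/m$. At $u=0$, the right side of (6) is at most $\|A\Pi x^0\|^2/(2\rho)$.

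By (5), $A\bar x$ is a subgradient of $\frac\rho2\|\cdot\|^2+h$ at $\bar u$. Together with the first inequality in (1), this gives $F(u)-F(\bar u)\ge\frac12\|x-\bar x\|^2$, and the lemma follows. □

This rate is useful only if $\rho$ is not too small. The violation of row $i$ at $\bar x$ is $\rho|\bar u_i|$, so we need a bound on each individual multiplier. Symmetry provides it.

**Lemma 4.3** *Let $\gamma=-\delta$ and $\rho>0$. As functions of $x^0$, both $\bar x$ and $\bar u$ are odd. The map $\bar x$ is monotone and 1-Lipschitz, and $\bar u$ is $1/(2\sqrt\rho)$-Lipschitz. Moreover, $\bar x$ is the exact solution of problem P with the symmetric bounds $\delta_i'=\delta_i+\rho|\bar u_i|$.*

**Proof.** The functions $f$ and $h$ are even, so oddness follows from the uniqueness of $\bar u$.

Let $\Delta$ denote the difference between the quantities belonging to two centers. Monotonicity of $\partial h$ gives $\langle\Delta\bar u,A\Delta\bar x\rangle\ge\rho\|\Delta\bar u\|^2$. Firm nonexpansiveness of $\Pi$ gives $\|\Delta\bar x\|^2\le\langle\Delta x^0-A^T\Delta\bar u,\Delta\bar x\rangle$. Hence

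$$\rho\|\Delta\bar u\|^2\le\langle\Delta x^0,\Delta\bar x\rangle-\|\Delta\bar x\|^2\le\tfrac14\|\Delta x^0\|^2.$$

This proves monotonicity and both Lipschitz bounds.

Finally, (5) says that $\langle a_i,\bar x\rangle=\delta_i'\operatorname{sign}\bar u_i$ if $\bar u_i\ne0$, and that $|\langle a_i,\bar x\rangle|\le\delta_i'$ otherwise. With $\bar x=\Pi(x^0-A^T\bar u)$, these are the optimality conditions for the bounds $\delta'$. □

**Theorem 4.1** *Suppose that $\gamma=-\delta$, that $\|a_i\|\le1$ for all $i$, and that $x^0$ is standard Gaussian. Let $0<\varepsilon\le1$, $0<\eta\le\varepsilon/2$ and $0<\beta<1$. Run Algorithm 3.1 for a fixed number $k$ of iterations, where*

$$\rho=\frac{\varepsilon^2}{2\log(4m/\beta)},\qquad \frac km\ge\frac{2}{\mu\rho}\log\frac{2m}{\beta\rho\eta^2}.$$

*With probability at least $1-\beta$, the following all hold:*

(a) *$r(x^{(k)})\le\varepsilon$;*

(b) *$x^{(k)}$ is within distance $\eta$ of the exact solution of problem P with symmetric bounds $\delta'$ satisfying $\delta_i\le\delta_i'\le\delta_i+\varepsilon/2$;*

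(c) *if $\delta_{\min}=\min_i\delta_i>0$, then the solution $x^*$ of the original problem satisfies*

$$\|x^{(k)}-x^*\|\le\eta+\|x^0\|\sqrt{\varepsilon/(8\delta_{\min})}.$$

**Proof.** By Lemma 4.3, $\rho\bar u_i$ is odd and $(\sqrt\rho/2)$-Lipschitz. Thus (2) gives

$$\Pr\Big(\max_i\rho|\bar u_i|\ge\varepsilon/2\Big)\le2me^{-\varepsilon^2/(2\rho)}=\beta/2.$$

The components of $\Pi x^0$ are independent, with mean zero and variance at most one. Hence $E\|A\Pi x^0\|^2\le m$. Since $\rho\le1$, Lemma 4.2 and Markov's inequality give $\Pr(\|x^{(k)}-\bar x\|>\eta)\le\beta/2$. Outside these two events, Lemma 4.3 yields (b), which implies (a).

For (c), put $\tau=\varepsilon/(2\delta_{\min})$. The point $\bar x/(1+\tau)$ is feasible for the bounds $\delta$, and $x^*$ is feasible for the bounds $\delta'$. The variational inequalities for the two projections give

$$\langle x^0-x^*,\bar x-x^*\rangle\le\tau\langle x^0-x^*,x^*\rangle,\qquad\langle\bar x-x^0,\bar x-x^*\rangle\le0.$$

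Adding them, we obtain $\|\bar x-x^*\|^2\le\tau\|x^0\|^2/4$. □

For fixed $\omega$, the choice $\eta=\varepsilon/2$ and $\beta=1/(2m)$ gives $O(\varepsilon^{-2}\log^2(2m/\varepsilon))$ sweeps. Neither $n$ nor any condition number appears.

### 4.2 Necessity of the assumptions

**Theorem 4.2** *Let $b=\infty$. Run Algorithm 3.1 with any $\rho\ge0$, any $\omega\in(0,2)$ and any rule for choosing rows. In each case below there is an instance with unit rows, two of which each contain at least $\nu/3$ nonzero elements. The number $K$ of iterations on these two rows needed to attain $r(x)\le\varepsilon$ satisfies the stated bound.*

(a) *Symmetric intervals, a fixed center in $[0,1]^{n+1}$, $n\ge2$ and $\varepsilon=1/2$: here $K\ge\mu n/8$.*

(b) *One-sided constraints, a standard Gaussian center in $R^{n+1}$ and $\varepsilon=1/10$: here $K\ge\mu n/100$ with probability tending to one as $n\to\infty$.*

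(c) *Symmetric intervals, a standard Gaussian center in $R^2$ and $0<\varepsilon<1/2$: here $K\ge\mu/(128\varepsilon^2)$ with probability at least a positive absolute constant.*

**Proof.** Call the two rows $a_+$ and $a_-$, and let $U$ be the sum of their multipliers. By Lemma 4.1, the squares of all step sizes add up to at most $4F(0)/\mu\le2\|x^0\|^2/\mu$. The Cauchy–Schwarz inequality then gives

$$K\ge\frac{\mu U^2}{2\|x^0\|^2}.\tag{7}$$

In (a) and (b), index the variables by $0,\dots,n$ and take

$$a_\pm=(\pm\sqrt{1-1/n},\ 1/n,\dots,1/n).$$

The mean of $\langle a_+,x\rangle$ and $\langle a_-,x\rangle$ is $\frac1n\sum_{j\ge1}x_j$.

(a) Use only these two rows, with $\gamma=\delta=0$ and $x^0=(0,1,\dots,1)$. Then $r(x)\ge|1-U/n|$. So $U\ge n/2$ is necessary, and (7) applies.

(b) Impose $\langle a_\pm,x\rangle\le0$ and $x_j\ge0$ for $j\ge1$. The signs of the multipliers imply $U\ge0$ and $x_j\ge x_j^0-U/n$. If $r(x)\le0.1$, it follows that $x_j\ge\max(x_j^0,0)-U/n-0.1$. Averaging over $j\ge1$ gives

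$$\frac Un\ge\frac1n\sum_{j\ge1}\max(x_j^0,0)-0.2.$$

The average on the right converges in probability to $1/\sqrt{2\pi}>0.35$. Also $\|x^0\|^2\le1.1n$ with probability tending to one. Now use (7) with $U\ge0.15n$.

(c) Take $a_\pm=(\pm\sqrt{1-4\varepsilon^2},2\varepsilon)$ and $\gamma=\delta=0$. Then $r(x)\ge2\varepsilon|x_2^0-2\varepsilon U|$. On the event that $|x_2^0|\ge1$ and $\|x^0\|\le2$, we need $|U|\ge1/(4\varepsilon)$, and (7) applies. □

### 4.3 Feasibility in one sweep

We turn to Algorithm 3.2, and take $x^0$ uniform on $\{-1,1\}^n$.

**Lemma 4.4** *After the initialization and after each iteration, the pair $(\sigma,\ell)$ has distribution $2^{-n}W(\sigma,\ell)$.*

**Proof.** This holds initially by construction. Suppose that it holds before iteration $j$. The probability mass moved from $(\sigma,\ell)$ to $(R_j\sigma,\ell)$ is

$$2^{-n}\min\{W(\sigma,\ell),W(R_j\sigma,\ell)\}.$$

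The same mass is moved in the opposite direction, so the distribution is unchanged. □

Let $\Psi(t)=(\sqrt{w(t-\ell)})_{\ell\in\mathcal L}$. This is a unit vector with nonnegative components.

**Lemma 4.5** *The map $\Psi$ is constant on $[-\frac12,\frac12]$, and $\|\Psi(t)-\Psi(t')\|^2\le12(t-t')^2$ for all real $t,t'$.*

**Proof.** The map is continuous, and it is constant on each interval $[\ell-\frac12,\ell+\frac12]$ with $\ell\in\mathcal L$. Between two such intervals its nonzero components are $\sqrt{G(s)}$ and $\sqrt{1-G(s)}$, where $|ds/dt|=2$ and

$$G(s)=s^2(3-2s),\qquad1-G(s)=(1-s)^2(1+2s),\qquad G'(s)=6s(1-s).$$

Consequently, for $0<s<1$,

$$\|\Psi'(t)\|^2=\frac{G'(s)^2}{G(s)(1-G(s))}=\frac{36}{(3-2s)(1+2s)}\le12.\qquad\square$$

**Theorem 4.3** *Let $A$ be any matrix with nonzero rows, let $\delta>0$, and put $\lambda_i=\delta_i/\|a_i\|$. Let $x^0$ be uniform on $\{-1,1\}^n$. In time $O(\nu+n)$, Algorithm 3.2 returns a vector $x$ such that, with probability one, $-\delta\le Ax\le\delta$ and $x_j\in\{0,x_j^0\}$ for all $j$. For each $j$,*

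$$\Pr(x_j=0)\le14\Big(\sum_{i=1}^m\frac{a_{ij}^2}{\delta_i^2}\,e^{-\lambda_i^2/8}\Big)^{1/2}.\tag{8}$$

*The expected number of zero components therefore satisfies*

$$E\|x-x^0\|^2\le14\Big(n\sum_{i=1}^m\lambda_i^{-2}e^{-\lambda_i^2/8}\Big)^{1/2}.\tag{9}$$

**Proof.** By Lemma 4.4, both $W(x^0,\ell)$ and the final value of $W(\sigma,\ell)$ are positive. Thus $\langle a_i,x^0\rangle$ and $\langle a_i,\sigma\rangle$ both lie within $\delta_i$ of $\delta_i\ell_i$. This gives $|\langle a_i,x\rangle|\le\delta_i$.

Component $j$ is treated only once. Hence $x_j=x_j^0$ if its reflection is accepted, and $x_j=0$ otherwise. Applying Lemma 4.4 just before iteration $j$, we obtain

$$\Pr(x_j=0)=E\sum_\ell\max\{0,\ W(\sigma,\ell)-W(R_j\sigma,\ell)\},\tag{10}$$

where the expectation is over a uniform sign vector $\sigma$.

Fix $\sigma$, and write

$$P=W(\sigma,\cdot),\qquad P'=W(R_j\sigma,\cdot),\qquad t_i=\frac{\langle a_i,\sigma\rangle}{\delta_i},\qquad t_i'=\frac{\langle a_i,R_j\sigma\rangle}{\delta_i}.$$

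Since $P$ and $P'$ are probability distributions, the sum in (10) equals

$$\tfrac12\sum_\ell|P(\ell)-P'(\ell)|\le\tfrac12\|\sqrt P-\sqrt{P'}\|\,\|\sqrt P+\sqrt{P'}\|\le\|\sqrt P-\sqrt{P'}\|.$$

Both are product distributions, and $1-\prod_is_i\le\sum_i(1-s_i)$ for $s_i\in[0,1]$. Therefore

$$\|\sqrt P-\sqrt{P'}\|^2=2-2\prod_i\langle\Psi(t_i),\Psi(t_i')\rangle\le\sum_i\|\Psi(t_i)-\Psi(t_i')\|^2.$$

We have $|t_i-t_i'|=2|a_{ij}|/\delta_i$. By Lemma 4.5, the $i$th term is at most $48a_{ij}^2/\delta_i^2$, and it vanishes unless $|t_i|>\frac12$ or $|t_i'|>\frac12$. By (4), that event has probability at most $4e^{-\lambda_i^2/8}$. Jensen's inequality now gives

$$\Pr(x_j=0)^2\le192\sum_i\frac{a_{ij}^2}{\delta_i^2}e^{-\lambda_i^2/8},$$

which proves (8). Summing over $j$ and using the Cauchy–Schwarz inequality proves (9). □

No mixing estimate is needed, because the chain starts in its stationary distribution.

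## 5 Applications to discrepancy minimization

### 5.1 Partial coloring

We first count the bounds of $B$ that are attained at the point $\bar x$ of (5). Rothvoss [18] obtained an estimate of this kind for exact projections. Our proof combines Lemma 4.3 with the trace argument used for degrees of freedom in constrained regression [16].

**Lemma 5.1** *Suppose that $\gamma=-\delta$, $\|a_i\|\le1$, $\rho>0$ and $b<\infty$, and that $x^0$ is standard Gaussian. The number $N$ of indices $j$ with $|\bar x_j|=b$ satisfies*

$$EN\ge n\big(1-b\sqrt{2/\pi}\big)-2\sum_ie^{-\delta_i^2/2}.$$

**Proof.** Call row $i$ active if $|\langle a_i,\bar x\rangle|\ge\delta_i$, and let $N'$ be the number of active rows. By Lemma 4.3 and (2), $EN'\le2\sum_ie^{-\delta_i^2/2}$.

Let $v$ be orthogonal to all active rows, with $v_j=0$ whenever $|\bar x_j|=b$. Inactive rows have zero multipliers and remain inactive under small perturbations. For small $|t|$, the pair $(\bar x+tv,\bar u)$ therefore satisfies (5) for the center $x^0+tv$.

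It follows that the Jacobian of $\bar x$, where it exists, acts as the identity on a subspace of dimension at least $n-N-N'$. Its quadratic form is nonnegative by monotonicity, so its trace is at least $n-N-N'$. By (3),

$$n-EN-EN'\le E\langle x^0,\bar x\rangle\le b\sum_jE|x_j^0|=bn\sqrt{2/\pi}.\qquad\square$$

Condition (11) below is that of Lovett and Meka [15].

**Theorem 5.1** *Let $A$ be any matrix with nonzero rows, let $y\in[-1,1]^n$, and let the thresholds $\lambda_i\ge0$ satisfy*

$$\sum_ie^{-\lambda_i^2/16}\le n/16.\tag{11}$$

*One can find $y'\in[-1,1]^n$, with at least $n/4$ components equal to $\pm1$, under either of the following guarantees:*

(a) *$|\langle a_i,y'-y\rangle|\le14\max(\lambda_i,1)\|a_i\|$ for all $i$, in expected time $O(\nu+n)$;*

(b) *$|\langle a_i,y'-y\rangle|\le(\lambda_i+\varepsilon)\|a_i\|$ for all $i$, for any given $\varepsilon\in(0,1]$, in expected time $O\big((\nu+n)\varepsilon^{-2}\log^2((m+n)/\varepsilon)\big)$.*

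**Proof.** Let $D=\operatorname{diag}(1-|y_j|)$ and $\tilde a_i=Da_i/\|a_i\|$, so that $\|\tilde a_i\|\le1$. Discard the rows with $\tilde a_i=0$.

It suffices to find $x\in[-1,1]^n$ with at least $n/2$ components equal to $\pm1$ and with $|\langle\tilde a_i,x\rangle|$ at most $14\max(\lambda_i,1)$ or $\lambda_i+\varepsilon$, respectively. Indeed, both points $y\pm Dx$ then lie in the cube and obey the required bounds. Each $j$ with $|x_j|=1$ gives a component $\pm1$ in at least one of them, so one of them can serve as $y'$. If no row remains, any sign vector $x$ will do.

(a) Apply Algorithm 3.2 to the rows $\tilde a_i$ with $\delta_i=14\max(\lambda_i,1)$. By (9) and (11), the expected number of zeros is at most

$$14\,(n\cdot14^{-2}\cdot n/16)^{1/2}=n/4.$$

A trial therefore succeeds with probability at least $1/2$.

(b) Take $b=1/\sqrt8$, $\delta_i=b\lambda_i$ and a standard Gaussian center. Apply Theorem 4.1 to the rows $\tilde a_i$ with $\omega=1$, tolerance $b\varepsilon/2$, $\eta=b\varepsilon/(4\sqrt n)$ and $\beta=0.08$. Lemma 5.1 and (11) give

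$$EN\ge n\Big(1-\frac1{2\sqrt\pi}-\frac18\Big)>0.59n.$$

Since $N\le n$, we have $\Pr(N\ge n/2)\ge0.18$. With probability at least $0.1$, this event and the conclusions of Theorem 4.1 hold together, with $\|x^{(k)}-\bar x\|\le\eta$.

Move every component of $x^{(k)}$ that is within $\eta$ of $\pm b$ to that bound. At least $N$ components then lie on a bound. The vector has moved by at most $\eta\sqrt n=b\varepsilon/4$, so each violation is less than $b\varepsilon$. Dividing by $b$ gives the required $x$.

In both cases, success can be checked in time $O(\nu+n)$, and we repeat the trial until it succeeds. □

### 5.2 Spencer's theorem

The bound (8) holds for each column separately. Under repeated sweeps, the number of remaining nonzero elements therefore decreases geometrically in expectation, however they are distributed among the columns.

**Theorem 5.2** *Let $A$ be an $m\times n$ matrix with nonzero rows and elements in $[-1,1]$, and let $y\in[-1,1]^n$. In expected time $O(\nu+n)$ one can find $\chi\in\{-1,1\}^n$ such that*

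$$|\langle a_i,\chi-y\rangle|\le120\sqrt{n\log(e+i/n)},\qquad i=1,\dots,m.\tag{12}$$

**Proof.** Start from $y^{(0)}=y$. In round $k=0,1,\dots$, call $j$ free if $|y_j^{(k)}|<1$, and let $n_k$ be the number of free indices. If $n_k=0$, stop with $\chi=y^{(k)}$.

Otherwise, multiply each free column by $d_j=1-|y_j^{(k)}|$. Apply Algorithm 3.2 to these columns, with a fresh random center and

$$\delta_i=8\sqrt{n_k\log(e+i/n_k)}.$$

Rows keep their original indices, and rows that meet no free column are ignored. Put $y_j^{(k+1)}=y_j^{(k)}+d_jx_j$ for free $j$, and leave the other components unchanged. The new point lies in the cube, and the $i$th row sum changes by at most $\delta_i$.

The scaled rows have elements in $[-1,1]$ and squared length at most $n_k$. Hence the sum in (8) is at most

$$\frac1{64n_k}\sum_{i\ge1}(e+i/n_k)^{-8}\le\frac1{64}\int_0^\infty(e+t)^{-8}dt=\frac{e^{-7}}{448}.$$

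It follows that $\Pr(x_j=0)<0.1$, conditionally on the earlier rounds. An index $j$ ceases to be free if $x_j^0y_j^{(k)}\ge0$ and $x_j\ne0$. So it remains free with conditional probability at most $0.6$, and it is free in round $k$ with probability at most $0.6^k$.

The cost of a round is proportional to the number of free columns plus the number of their nonzero elements. The expected total cost is therefore $O(\nu+n)$.

To bound the error, use

$$\log(e+i/n_k)\le(1+\log(n/n_k))\log(e+i/n).$$

This gives $|\langle a_i,\chi-y\rangle|\le Z\sqrt{\log(e+i/n)}$ for all $i$, where

$$Z=8\sum_{k\ge0}\phi(n_k),\qquad\phi(t)=\sqrt{t(1+\log(n/t))},\qquad\phi(0)=0.$$

The function $\phi$ is concave and increasing on $[0,n]$, and $En_k\le0.6^kn$. With $q=\sqrt{0.6}$, two applications of Jensen's inequality give

$$EZ\le8\sqrt n\sum_{k\ge0}q^k\sqrt{1+k\log\tfrac53}\le\frac{8\sqrt n}{1-q}\Big(1+\frac{q}{1-q}\log\tfrac53\Big)^{1/2}<60\sqrt n.$$

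Thus (12) holds with probability at least $1/2$. It can be checked in time $O(\nu+n)$, and we repeat the procedure until it holds. □

## 6 Conclusion

With symmetric intervals and a Gaussian center, the regularized and randomized SOR method reaches any fixed tolerance in polylogarithmically many sweeps, for every matrix with normalized rows. With one-sided constraints, the same method can need the work of order $n$ sweeps. For a center of random signs, one sweep of reflections gives exact feasibility, and this leads to partial colorings and to Spencer's bound in linear expected time.

Two questions remain open. Theorem 4.1 relies on $\rho>0$ and on random choice of rows, so it does not cover the unmodified cyclic method tested in [20], and we do not know whether the slack variables can be dropped. We also do not know whether the logarithmic factors in Theorem 5.1(b) can be removed.

## References

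[1] Aden-Ali, I.: Optimal Online Discrepancy Minimization in Linear Time. arXiv:2607.04388 (2026).

[2] Altschuler, D.J. and Tikhomirov, K.: Online Beck–Fiala Down to Logarithmic Sparsity. arXiv:2607.14238 (2026).

[3] Anand, E. and Chen, P.: The Komlós Problem in Matrix-Multiplication Time. arXiv:2610.20995 (2026).

[4] Bansal, N.: Constructive Algorithms for Discrepancy Minimization. *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science* (2010), 3-10.

[5] Beck, J.: Roth's Estimate of the Discrepancy of Integer Sequences is Nearly Sharp. *Combinatorica*, Vol. 1 (1981), 319-325.

[6] Boucheron, S., Lugosi, G. and Massart, P.: *Concentration Inequalities.* Oxford University Press, 2013.

[7] Creutz, M.: Overrelaxation and Monte Carlo Simulation. *Physical Review D*, Vol. 36 (1987), 515-519.

[8] Guo, S., Fang, E.X. and Lu, J.: Vector Balancing in Polynomial Time. arXiv:2609.23540 (2026).

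[9] Herman, G.T. and Lent, A.: A Family of Iterative Quadratic Optimization Algorithms for Pairs of Inequalities, with Application in Diagnostic Radiology. *Mathematical Programming Study*, Vol. 9 (1978), 15-29.

[10] Herman, G.T., Lent, A. and Hurwitz, H.: A Storage-Efficient Algorithm for Finding the Regularized Solution of a Large, Inconsistent System of Equations. *Journal of the Institute of Mathematics and Its Applications*, Vol. 25 (1980), 361-366.

[11] Hildreth, C.: A Quadratic Programming Procedure. *Naval Research Logistics Quarterly*, Vol. 4 (1957), 79-85.

[12] Jain, V., Sah, A. and Sawhney, M.: Spencer's Theorem in Nearly Input-Sparsity Time. arXiv:2206.04549 (2022).

[13] Jambulapati, A., Reis, V. and Tian, K.: Linear-Sized Sparsifiers via Near-Linear Time Discrepancy Theory. arXiv:2305.08434 (2023).

[14] Liu, Y.P., Sah, A. and Sawhney, M.: A Gaussian Fixed Point Random Walk. *Proceedings of the 13th Innovations in Theoretical Computer Science Conference* (2022).

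[15] Lovett, S. and Meka, R.: Constructive Discrepancy Minimization by Walking on the Edges. *SIAM Journal on Computing*, Vol. 44 (2015), 1573-1582.

[16] Meyer, M. and Woodroofe, M.: On the Degrees of Freedom in Shape-Restricted Regression. *Annals of Statistics*, Vol. 28 (2000), 1083-1104.

[17] Richtárik, P. and Takáč, M.: Iteration Complexity of Randomized Block-Coordinate Descent Methods for Minimizing a Composite Function. *Mathematical Programming*, Vol. 144 (2014), 1-38.

[18] Rothvoss, T.: Constructive Discrepancy Minimization for Convex Sets. *SIAM Journal on Computing*, Vol. 46 (2017), 224-234.

[19] Shalev-Shwartz, S. and Zhang, T.: Stochastic Dual Coordinate Ascent Methods for Regularized Loss Minimization. *Journal of Machine Learning Research*, Vol. 14 (2013), 567-599.

[20] Shimazu, Y., Fukushima, M. and Ibaraki, T.: A Successive Over-Relaxation Method for Quadratic Programming Problems with Interval Constraints. *Journal of the Operations Research Society of Japan*, Vol. 36, No. 2 (1993).

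[21] Spencer, J.: Six Standard Deviations Suffice. *Transactions of the American Mathematical Society*, Vol. 289 (1985), 679-706.
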